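# Minimum-Bottleneck Domain Decomposition: When Scattered Tiles Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rectangle is to be divided equally among $N$ processors so that the busiest processor communicates as little as possible. Tiles may be arbitrary finite unions of axis-parallel rectangles. When communication is measured by perimeter, we prove that a decomposition into stripes of rectangles is always optimal. When it is measured by D-perimeter, the total size of the rows and columns that a tile meets, this is false. On a square, scattered tiles do strictly better if $N=k(k+1)-m$ with $\sqrt k+2\le m\le k-1$. They do no better if $1\le m\le\sqrt k-Ck^{3/8}$, for an absolute constant $C$, or if $N$ lies in no interval $k^2<N<k(k+1)$. Scattering therefore helps for asymptotically half of all $N$.

## 1 Introduction

Yackel and Meyer [8] consider two costs for the set of grid cells held by a processor. In a stencil computation the cost is its perimeter. In a parallel database it is its *D-perimeter*, the number of rows and columns that it meets. The second cost allows a tile to be scattered across the grid at no charge. Their optimal assignments make little use of this freedom, since they consist of compact tiles, possibly wrapped around the boundary.

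We ask whether scattering can reduce the cost of the *busiest* processor when all loads are equal. For example, the unit square can be cut into a stripe of two $\frac25\times\frac12$ rectangles and a stripe of three $\frac35\times\frac13$ rectangles. The largest half-perimeter is $\frac{14}{15}$, and two of the five tiles cost less. One might hope to shift some cost to those two by using other shapes.

For perimeter we show that this is impossible, on every rectangle and for every $N$. For D-perimeter on a square, the answer depends on the position of $N$ between consecutive squares.

| number of processors | can stripes be beaten? |
|---|---|
| $N=k^2$ | no |
| $N=k(k+1)-m$, $\ \sqrt k+2\le m\le k-1$ | yes |
| $N=k(k+1)-m$, $\ 1\le m\le \sqrt k-Ck^{3/8}$ | no |
| $k(k+1)\le N<(k+1)^2$ | no |

*Table 1: Minimizing the largest D-perimeter on a square*

The closest earlier results are those of Kong, Mount and Werman [7] for a square and Kong, Mount and Roscoe [6] for a rectangle. They minimize the largest perimeter over decompositions into equal-area *rectangles*. The optimal decompositions in §4 are theirs, as is the idea of treating long and short sides separately. Our contribution there is to remove the restriction on shape.

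Alon and Kleitman [1, 2] study rectangles without the equal-area condition. Christou and Meyer [5] use stripes to obtain asymptotically optimal total perimeter. For total cost with unequal loads, non-rectangular tiles are known to help [3]. We know of no earlier solution of either equal-load bottleneck problem for unrestricted shapes.

### 1.1 Overview

The two problems are stated in §2. We derive counting bounds in §3 and use them to solve the perimeter problem in §4. Scattered assignments that beat stripes are constructed in §5, and §6 shows that the range of the construction is asymptotically sharp. Remaining questions appear in §7.

## 2 Problem Statement

A *tile* is a finite union of closed axis-parallel rectangles of positive area. It need not be connected. An *assignment* of a $W\times H$ domain is a partition into $N$ tiles of equal area, with disjoint interiors.

Every equal-load assignment of grid cells is of this kind. Conversely, an assignment with rational coordinates is an assignment of the cells of a suitably fine grid.

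*Rows* and *columns* are horizontal and vertical lines. We ignore the finitely many that contain edges of tiles, and measure sets of rows or columns by length. Let $w(T)$ and $h(T)$ be the measures of the columns and rows meeting $T$. The D-perimeter is
$$\mathcal D(T)=w(T)+h(T).$$
The perimeter satisfies $\mathcal P(T)\ge2\mathcal D(T)$. Equality holds when $T$ is *slice-convex*, meaning that it meets each row and column in an interval or not at all [8, lemma 2]. Also $\mathcal D(T)\ge2\sqrt{\operatorname{area}(T)}$.

The two problems are to find an assignment minimizing
$$\max_T\ \tfrac12\mathcal P(T)\qquad\text{or}\qquad\max_T\ \mathcal D(T).$$

**Definition 1** *A* stripe decomposition *is an assignment obtained by cutting the domain into parallel stripes and cutting each stripe crosswise into congruent rectangles. Different stripes may contain different numbers of rectangles.*

## 3 Lower Bounds

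Suppose that tiles of area $A$ are to have cost less than $\sigma$. Then $\sigma>2\sqrt A$, so some non-square rectangle has area $A$ and half-perimeter $\sigma$. Take its short side as the unit of length. The tiles now have area $a>1$, and the cost to be beaten is $1+a$. We use this normalization throughout the section and put $\delta=a-1$.

### 3.1 Bounds from D-perimeter

For a tile of area $a$, write
$$w=1+p,\qquad h=1+q,\qquad s=1+a-\mathcal D,\qquad \omega=wh-a .$$
The *waste* $\omega\ge0$ is the area missing from the product of the tile's two projections.

**Lemma 2** *If $\mathcal D(T)<1+a$, then $p,q,s>0$, $\ p+q+s=\delta$, and $\omega+s=pq$. In particular $1<w,h<a$.*

**Proof:** The two identities follow by expansion. They give $pq\ge s>0$. Since $wh\ge a>1$, the numbers $p,q$ cannot both be negative. ∎

Define
$$f_1=\lfloor W/a\rfloor+1,\quad f_2=\lfloor H/a\rfloor+1,\quad F_1=\lceil W\rceil-1,\quad F_2=\lceil H\rceil-1 .$$

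**Lemma 3** *If every tile of an assignment has $\mathcal D<1+a$, then $f_1\le F_1$, $f_2\le F_2$ and $N\ge f_1f_2$.*

**Proof:** Since $w<a$, each row meets at least $f_1$ tiles. Hence $f_1H\le\sum h<Na=WH$, which gives $f_1\le F_1$. In the same way $f_2W\le\sum w$ and $f_2\le F_2$.

Adding the bounds gives $N(1+a)>f_1H+f_2W$. Dividing by $a$ and using $Na=WH$, we obtain
$$N>f_1f_2-(f_1-W/a)(f_2-H/a)\ge f_1f_2-1 .\qquad∎$$

### 3.2 A Bound from Perimeter

The next lemma is what distinguishes the two costs. It is in the spirit of Bender's area–perimeter condition for a convex set to contain a lattice point [4], but it needs no convexity.

**Lemma 4** *If a tile has area $1<a\le2$ and $\frac12\mathcal P<1+a$, then its interior contains the boundary of an axis-parallel unit square.*

**Proof:** The quantity $\frac12\mathcal P-\text{area}$ is less than 1 and is additive over the components of the interior. A component of area $A$ contributes at least $2\sqrt A-A$. This is positive, and is at least $A$ when $A\le1$. Since $a>1$, some component $T$ therefore has
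$$A>1\qquad\text{and}\qquad\tfrac12\mathcal P(T)<1+A .$$

By lemma 2, applied with area $A$, the bounding rectangle of $T$ has sides $1+p$ and $1+q$ with $0<p,q<1$. Translate it to $[0,1+p]\times[0,1+q]$. Call a row or column *bad* if it meets $T$ in more than one interval. If $b$ is the total measure of the bad rows and columns, then
$$\tfrac12\mathcal P(T)\ge2+p+q+b .$$

For $(x,y)\in(0,p)\times(0,q)$, consider the unit square with lower left corner $(x,y)$. Its boundary lies in $T$ unless a corner lies outside $T$ or a side lies on a bad line.

The four corners range over disjoint parts of the bounding rectangle. The first event therefore has measure at most $(1+p)(1+q)-A$. Since $p,q<1$, the second has measure at most $b$. The sum of these bounds is at most
$$pq+\tfrac12\mathcal P(T)-1-A<pq .$$
Some $(x,y)$ avoids both events. ∎

**Lemma 5** *If every tile of an assignment has $\frac12\mathcal P<1+a$, then $N\le F_1F_2$.*

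**Proof:** Suppose first that $a\le2$. Lemma 4 gives $N$ unit squares in the interior of the domain with disjoint boundaries. Congruent squares cannot be nested, so the closed squares are disjoint. Each contains one of the $F_1F_2$ integer points of $(0,W)\times(0,H)$.

If $a>2$, then
$$N=WH/a<\tfrac12(F_1+1)(F_2+1)\le F_1F_2+1,$$
because $F_1,F_2\ge1$ by lemma 3. ∎

## 4 Optimal Tilings for Perimeter

**Theorem 6** *For every rectangular domain and every $N$, some stripe decomposition minimizes the largest perimeter among all assignments.*

**Proof:** There are finitely many stripe decompositions. Suppose that an assignment beats the best of them, and normalize the latter's largest half-perimeter to $1+a$ as in §3. Lemmas 3 and 5 give $f_i\le F_i$ and
$$f_1f_2\le N\le F_1F_2 .$$

If $N\le f_1F_2$, use $f_1$ vertical stripes, each with between $f_2$ and $F_2$ rectangles. All the heights then lie in $(1,a)$. Otherwise use $F_2$ horizontal stripes, each with between $f_1$ and $F_1$ rectangles. All the widths then lie in $(1,a)$.

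A rectangle of area $a$ with a side in $(1,a)$ has half-perimeter less than $1+a$. We have found a better stripe decomposition, a contradiction. ∎

From now on the domain is a square, $k=\lfloor\sqrt N\rfloor$, and $K=k+1$.

**Corollary 7** *On the unit square, the minimum of the largest half-perimeter is*
$$\sigma(N)=\begin{cases}1/K+K/N&\text{if }k^2<N<kK,\\ 1/k+k/N&\text{otherwise.}\end{cases}$$
*In the second case, $\sigma(N)$ is also the minimum of the largest D-perimeter.*

**Proof:** The rectangles in a stripe of $n$ tiles have half-perimeter $1/n+n/N$. The stated values are attained by stripes of $k$ or $K$ tiles each, using $k$ stripes if $N<kK$ and $K$ stripes otherwise.

For $N=k^2$, the lower bound is $\mathcal D\ge2/\sqrt N$. For $kK\le N<K^2$, normalization gives $f_1=f_2=K$, so lemma 3 excludes a smaller value. For $k^2<N<kK$, it gives $F_1=F_2=k$, and lemma 5 applies. ∎

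We say that *scattering helps* for $N$ if some assignment of the unit square has all D-perimeters less than $\sigma(N)$. By the corollary, no permutation of rows and columns can make all the tiles of such an assignment slice-convex.

## 5 Scattered Tilings

It remains to consider
$$N=k^2+t=kK-m,\qquad t+m=k,\qquad t,m\ge1 .$$
In the normalization of §3, the square has side $K$ and the cost to be beaten is $1+a$, where
$$a=\frac{K^2}{N},\qquad \delta=\frac{K+m}{N},\qquad E:=k\delta-1=\frac{Km}{N}. \tag{1}$$

**Theorem 8** *Let $N=kK-m$ with $1\le m\le k-1$. Scattering helps if*
$$g:=\left\lceil\frac{K+2}{m}\right\rceil<\frac{Km}{K+m}. \tag{2}$$
*The improving assignment can be given rational coordinates. Condition (2) holds whenever $m\ge\sqrt k+2$.*

For example, (2) holds for $N=26$, where $k=5$, $m=4$ and $g=2$.

The proof occupies this section. We first construct an assignment in which some tiles cost exactly $1+a$ and the others cost less. We then perturb it so that each tile of the first kind makes room for the next.

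### 5.1 Parameters

We begin with the last assertion of the theorem. If $m\ge\sqrt k+2$, then $(m-2)^2\ge k\ge m+1$. Thus $m\ge5$ and $m^2\ge K+4m-5$. Since $g\le(K+m+1)/m$, condition (2) follows if
$$m^2K-(K+m+1)(K+m)>0 .$$
The left side is at least $(2m-6)K-m(m+1)$. This is positive except when $(k,m)=(6,5)$, and in that case $g=2<35/12$.

Now assume (2). It implies $2\le g<m$. Since $m\le K-2$, it also implies $g<(K-1)/2$, so $g\le\lfloor K/2\rfloor-1$. Put
$$u=\frac a{K-g},\qquad \gamma=a-u=(k-g)u,\qquad v=\frac\gamma k,\qquad r=mg-K,\qquad \varphi=\frac{ru}K .$$
Then $v<u$. Also $2\le r\le m+1<K$, so $0<\varphi<u$. The inequality $\gamma>1$ is equivalent to $\delta(k-g)>1$, which by (1) is exactly (2). Hence
$$\gamma>1 .$$

**Lemma 9** *There are a partition $B_1,\dots,B_m$ of $\{0,\dots,k\}$, with empty parts allowed, indices $o_j\notin B_j$, and rational numbers $u_{ji}\ge0$, such that*
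$$u_{ji}=0\ \text{ for } i\in B_j\cup\{o_j\},\qquad \sum_ju_{ji}=\varphi,\qquad \sum_iu_{ji}=(g-|B_j|)u .$$
*The indices $0$ and $k$ may be taken to lie in different parts.*

**Proof:** Write $r=d_1+\dots+d_m$ with nonnegative integers differing by at most one. Since $m\ge3$ and $2\le r\le m+1$, each $d_j$ is at most $\min(2,r/2)$. Cut $[0,K]$ into consecutive intervals $I_j$ of lengths $Kd_j/r$, and set
$$u_{ji}=\varphi\,|I_j\cap[i,i+1]| .$$
Then $\sum_ju_{ji}=\varphi$ and $\sum_iu_{ji}=d_ju$.

Call $i$ *available* to $j$ if $u_{ji}=0$. Each nondegenerate $I_j$ has length in $(1,K/2]$. Consequently:

- any one $j$ has at least $\lfloor K/2\rfloor-1\ge g$ available indices;
- any two have at least $K-1\ge2g$ between them;
- any three have all $K$ between them.

Since $\sum(g-d_j)=K$, Hall's marriage theorem gives a partition in which $B_j$ consists of $g-d_j$ indices available to $j$. A further available index $o_j$ exists: if $d_j>0$ then $|B_j|<g$, and if $d_j=0$ every index is available. At least two parts are nonempty, so relabeling separates $0$ and $k$. ∎

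### 5.2 An Assignment That Ties

Divide the rows into bands $R_0,\dots,R_k$ of height 1, with band indices read modulo $K$. Put $n=tK$. We place three kinds of region side by side, each of height $K$.

**The diagonal region.** This consists of vertical strips numbered $0,\dots,n$. Strip $l$ has width $u$ if $K$ divides $l$, and width $v$ otherwise. For $l\le i\le l+k$, give the part of strip $l$ in band $R_i$ to tile $T_i$.

We call $T_0,\dots,T_{n+k}$ the *chain tiles*. For $i\le n$, the part of $T_i$ in strip $i$ is its *tail*. This arrangement, shown in figure 1, is modeled on the diagonal tiling of [8, theorem 11].

| strip | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $R_0$ | **0** | 6 | 6 | 6 | 6 | 6 | **6** |
| $R_1$ | 1 | **1** | 7 | 7 | 7 | 7 | 7 |
| $R_2$ | 2 | 2 | **2** | 8 | 8 | 8 | 8 |
| $R_3$ | 3 | 3 | 3 | **3** | 9 | 9 | 9 |
| $R_4$ | 4 | 4 | 4 | 4 | **4** | 10 | 10 |
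| $R_5$ | 5 | 5 | 5 | 5 | 5 | **5** | 11 |
| width | $u$ | $v$ | $v$ | $v$ | $v$ | $v$ | $u$ |

*Figure 1: The diagonal region for $N=26$, with tails in bold*

**The stripes.** There are $m$ stripes $G_1,\dots,G_m$, each of width $\gamma=kv$. For $i\in B_j$, divide the part of $G_j$ in band $R_i$ into two pieces. Give the left piece, of width $(k-i)v$, to $T_i$. Give the right piece, of width $iv$, to $T_{n+i}$. Every chain tile now has height 1 and width $u+kv=a$.

For each $i\notin B_j\cup\{o_j\}$, create an *ordinary tile* $Q_{ji}$. Across the whole width of $G_j$, it receives the band $R_i$ and a part of $R_{o_j}$ of height
$$e_{ji}=(u-u_{ji})/\gamma>0 .$$
These parts exactly fill $R_{o_j}$, because
$$\sum_i e_{ji}=\frac{(k-|B_j|)u-(g-|B_j|)u}{\gamma}=1 .$$

**The last region.** This has width $\varphi$. Its band $R_i$ is divided among the tiles $Q_{ji}$ in pieces of widths $u_{ji}$.

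Each ordinary tile has area $\gamma(1+e_{ji})+u_{ji}=a$, and
$$\mathcal D(Q_{ji})=1+a-(\gamma-1)e_{ji}<1+a. \tag{3}$$
There are $(t+1)K$ chain tiles and $mk-K$ ordinary tiles, or $N$ in all. The total width is therefore $Na/K=K$, so we have an assignment of the square.

### 5.3 Breaking the Tie

Let $\varepsilon>0$ be a small rational number and put $\varepsilon_i=\varepsilon^{i+1}$. Constants in this subsection may depend on $N$. All sets of rows and columns are chosen as unions of boundedly many rational intervals.

**New rows.** We maintain a partition $V_0,\dots,V_k$ of the rows, indexed modulo $K$. Choose disjoint sets $L_0,\dots,L_{k-1}\subset R_k$ with $|L_i|=\varepsilon_i$. Start with
$$V_i=Y_i:=R_i\cup L_i\quad(i<k),\qquad V_k=R_k\setminus\textstyle\bigcup_i L_i .$$
For $l=0,\dots,n$ in turn, move a subset of $V_l\cap R_l$ of measure $\varepsilon_l+\dots+\varepsilon_{l+k}$ from $V_l$ to $V_{l-1}$. Then define $Z_l$ to be the current $V_l$, and $Y_{l+k}$ to be the current $V_{l-1}$. These moves are possible for small $\varepsilon$.

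By induction, the partition after step $l$ consists of $Z_l,Y_{l+1},\dots,Y_{l+k}$, and
$$|Y_i|=1+\varepsilon_i,\qquad Z_l\subset Y_l,\qquad |Z_l|=1-(\varepsilon_{l+1}+\dots+\varepsilon_{l+k}). \tag{4}$$
Keep the columns of each chain tile $T_i$. Give it the rows $Z_i$ in its tail and the rows $Y_i$ in all its other columns.

**Disjointness.** The new chain tiles partition every strip of the diagonal region. The only chain tiles in the stripes $G_j$ are $T_0,\dots,T_{k-1}$ and $T_{n+1},\dots,T_{n+k}$. Within each of these two lists the row sets are disjoint.

The tiles $T_i$ and $T_{n+i'}$ share columns of $G_j$ only if $i,i'\in B_j$ and $i<i'$. No row of $L_i$ ever moves, and a row of $R_i$ moves at most once. Thus, in the final partition,
$$Y_i\subset V_i\cup V_{i-1},\qquad Y_{n+i'}=V_{i'} .$$
For $i<i'$ these sets can meet only when $(i,i')=(0,k)$, which lemma 9 excludes. The new chain tiles are therefore disjoint.

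**Cost of the chain tiles.** Let $b_i$ be the width of $T_i$ outside its tail, so that $b_i\ge a-u=\gamma$. By (4), the new area of $T_i$ is $a+\varepsilon_i(b_i-O(\varepsilon))$. Restore the area to $a$ by deleting some of its columns outside the tail. Their total width is
$$\frac{\varepsilon_i(b_i-O(\varepsilon))}{1+\varepsilon_i}>\varepsilon_i$$
for small $\varepsilon$, since $\gamma>1$. The tile has gained height $\varepsilon_i$ and lost more than that in width. Hence $\mathcal D(T_i)<1+a$.

**Repairing the ordinary tiles.** Remove from the ordinary tiles everything now occupied by chain tiles. Two kinds of point remain unassigned.

- Some lie in a stripe $G_j$, in the sets $L_i$ or the moved rows. These rows have measure $O(\varepsilon)$. Give such points to an ordinary tile of $G_j$, which already meets all the columns involved.
- The rest lie in the deleted columns, which have measure $O(\varepsilon)$. Give those in band $R_i$ to a tile $Q_{ji}$ with $u_{ji}>0$, which already meets all the rows involved.

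Each ordinary tile now has area $a+O(\varepsilon)$, and its D-perimeter has risen by at most $O(\varepsilon)$. The average of their areas is exactly $a$. Equalize the areas by transferring at most $N$ small rectangles between ordinary tiles, with rational sides of length $O(\sqrt\varepsilon)$. This raises D-perimeters by $O(\sqrt\varepsilon)$.

By (3), all the ordinary tiles still have $\mathcal D<1+a$ when $\varepsilon$ is small. This proves theorem 8. ∎

## 6 Sharpness of the Threshold

We keep the notation (1), and suppose that every tile of an assignment has $\mathcal D<1+a$. Since $(k-1)a<K$, lemma 2 shows that every row and column meets at least $k$ tiles.

Let $X_0$ be the set of columns meeting exactly $k$ tiles, and let $x_0=|X_0|$. Split the width of each tile as
$$1+p_T=\xi_T+\zeta_T,$$
where $\xi_T$ is the measure of its columns in $X_0$. We write $T\sim x$ when $T$ meets the line $x$.

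For a column $x$ meeting $T$, let $\omega_T(x)\ge0$ be $h(T)$ minus the length of $T$ in that column. Its integral over these columns is $\omega_T$. If the column meets $\nu(x)$ tiles, then
$$\sum_{T\sim x}\omega_T(x)=\nu(x)-K+\sum_{T\sim x}q_T. \tag{5}$$
On $X_0$ this gives $\sum_{T\sim x}(\delta-q_T)\le E$. Off $X_0$, the left side of (5) is at least $\sum_{T\sim x}q_T$. Integration gives
$$\sum_T\xi_Tp_T\le\sum_T\xi_T(\delta-q_T)\le Ex_0,\qquad \sum_T\zeta_Tq_T\le\sum_T\omega_T. \tag{6}$$

The next lemma says that an improvement needs enough spare width among the tiles that meet $X_0$ substantially.

**Lemma 10** *If some tile has $\xi_T\le\theta$, then $\displaystyle\sum_{\xi_T>\theta}p_T>1-\theta$.*

**Proof:** Since $\omega_T<p_Tq_T$, the columns with $\omega_T(x)>q_T$ have measure less than $p_T$. Let $B$ be the union of these sets over the tiles with $\xi_T>\theta$. It suffices to show that $|B|>1-\theta$.

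Let $\mathcal T$ consist of the other tiles. For $x\notin X_0\cup B$, equation (5) gives
$$\sum_{T\in\mathcal T,\,T\sim x}\omega_T(x)\ge\sum_{T\in\mathcal T,\,T\sim x}q_T .$$
Integrating over these columns,
$$\sum_{\mathcal T}p_Tq_T>\sum_{\mathcal T}\omega_T\ge\sum_{\mathcal T}q_T(\zeta_T-|B|)\ge\sum_{\mathcal T}q_T(p_T+1-\theta-|B|).$$
Hence $|B|>1-\theta$. ∎

**Theorem 11** *There is an absolute constant $C$ such that scattering does not help for $N=kK-m$ when $1\le m\le\sqrt k-Ck^{3/8}$.*

**Proof:** Suppose that it does, and put $\lambda=k^{-1/8}$. The hypothesis gives
$$m^2/k\le1-C\lambda. \tag{7}$$
It also forces $k>C^8$, so we may assume that $k$ is large. All implied constants below are absolute and independent of $C$. By (1), $\delta=(1+o(1))/k$, $E=O(m/k)$ and $E/\delta<m$.

*Step 1: the total waste is small.* Define $Y_0$, $y_0$ and $\eta_T$ for rows as $X_0$, $x_0$ and $\xi_T$ were defined for columns. By symmetry, assume $x_0\le y_0$.

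The tiles cover $X_0\times Y_0$, so $x_0y_0\le\sum\xi_T\eta_T$. Also $\delta\le(\delta-q_T)+(\delta-p_T)$. From (6) and its counterpart for rows we obtain
$$\delta x_0y_0\le aE(x_0+y_0).$$
Thus $x_0=O(m)$ and $Ex_0=O(1)$. Since $\xi_T+\zeta_T>1$, another use of (6) gives
$$\sum p_Tq_T\le\delta\sum\xi_Tp_T+\delta\sum\zeta_Tq_T\le\delta Ex_0+\delta\sum p_Tq_T .$$
Hence $\sum p_Tq_T=O(1/k)$. By lemma 2 and (6),
$$\sum_T(\omega_T+s_T+\zeta_Tq_T)=O(1/k). \tag{8}$$

*Step 2: $x_0$ is close to $m$.* For a row $y$ meeting $\nu'(y)$ tiles, put
$$\omega(y)=\sum_{T\sim y}w(T)-K=\nu'(y)-K+\sum_{T\sim y}p_T\ge0,$$
$$\rho(y)=\omega(y)+\sum_{T\sim y}(s_T+\zeta_Tq_T).$$
We have $\int\omega(y)\,dy=\sum\omega_T$, so (8) gives $\int\rho=O(1/k)$. The tiles in a row cover both $X_0$ and its complement, so
$$\sum_{T\sim y}\zeta_T\ge K-x_0,\qquad x_0\le\sum_{T\sim y}\xi_T\le x_0+\omega(y). \tag{9}$$

Since $p_T+s_T+\zeta_Tq_T\ge\delta\zeta_T/a$, we get
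$$\rho(y)\ge\nu'(y)-K+\delta(K-x_0)/a\ge\nu'(y)-K+\tfrac12 .$$
It follows that $0\le\nu'(y)-k\le2\rho(y)$ in every row. Hence $\int\nu'=kK+O(1/k)$.

For columns, (5) and (8) give $\int\nu=K^2-x_0+O(1/k)$. On the other hand,
$$\int\nu+\int\nu'=\sum\mathcal D(T)=N+K^2-\sum s_T .$$
Comparing these expressions gives
$$x_0=m+O(1/k). \tag{10}$$

*Step 3: integrality in most rows.* Call a row *typical* if $\rho(y)\le\lambda^2\delta$. The other rows have measure $O(\lambda^{-2})$. In this step, all sums run over the tiles meeting a fixed typical row.

The row meets exactly $k$ tiles. Thus $\sum p_T=1+\omega(y)$ and
$$\sum q_T=E-\omega(y)-\sum s_T .$$
In particular $\sum p_Tq_T\le\delta E=O(\lambda^4\delta)$. Using $\xi_T=1+p_T-\zeta_T$, together with (9) and (10), we find
$$\sum\xi_T(\delta-q_T)=\delta m-E+O(\lambda^2\delta)\le\delta\left(\frac{m^2}k+O(\lambda^2)\right). \tag{11}$$
Here we used $\delta m-E=m^2/N$.

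Call a tile *thick* if $q_T>\lambda\delta$, and *thin* otherwise. Typicality gives $\sum_{\rm thick}\zeta_T\le\lambda$. If the row meets $j$ thick tiles, then $j\le m+O(\lambda)$ by (9) and (10). Hence $\sum_{\rm thick}p_T\le j\delta=O(\lambda)$, and $\sum_{\rm thick}\xi_T=j+O(\lambda)$. It follows that
$$\sum_{\rm thin}\xi_T=m-j+O(\lambda).$$

By (7) and (11), the same sum is at most $1-C\lambda+O(\lambda)$. For large $C$, the integer $m-j$ is therefore at most zero. So there is an absolute constant $C_1\ge1$ such that every thin tile meeting a typical row has
$$\xi_T\le\theta:=C_1\lambda .$$

*Step 4: too little spare width.* Consider the tiles with $\xi_T>\theta$. Those that meet a typical row are thick and have $\xi_T\ge1-\lambda$. By (6) and (10), their values $p_T$ sum to at most
$$\frac{Ex_0}{1-\lambda}=\frac{m^2}k+O(\lambda).$$

The others have height greater than 1 and lie entirely in atypical rows. Integrating (9) over those rows shows that there are $O(m\lambda^{-2}/\theta)$ of them. Their values $p_T$ sum to $O(\delta m\lambda^{-3})=O(\lambda)$.

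Finally, $\sum_T\xi_T=kx_0=O(k^{3/2})<N\theta$, so some tile has $\xi_T\le\theta$. Lemma 10 and (7) now give
$$1-C_1\lambda<\frac{m^2}k+O(\lambda)\le1-C\lambda+O(\lambda).$$
This is impossible for large $C$. ∎

## 7 Conclusions and Future Work

For equal loads on a rectangle, no choice of tile shapes reduces the largest perimeter below that of the best stripe decomposition. The database cost behaves differently. On a square, scattering helps for
$$k-\sqrt k+O(k^{3/8})$$
of the $2k+1$ values of $N$ with $k^2\le N<(k+1)^2$. Our results decide every such $N$ outside a window of $O(k^{3/8})$ values.

We have not closed that window, nor determined how much scattering saves. The saving is necessarily small: on the unit square it is at most $\sigma(N)-2/\sqrt N=O(N^{-3/2})$, and our construction may need a very fine grid. It would also be useful to know whether compact tiles that wrap around a torus can achieve any saving, and to extend theorems 8 and 11 to other rectangles.
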